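\documentclass[11pt,a4paper]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage[a4paper,margin=2.55cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb E}
\newcommand{\ep}{\widehat{\sigma}}
\newcommand{\Delt}{\Delta B}
\newcommand{\Iflow}{\dot{\mathcal I}}
\newcommand{\cH}{\mathcal H}
\newcommand{\cF}{\mathcal F}
\newcommand{\Pst}{P_{\mathrm{st}}}
\newcommand{\eps}{\varepsilon}
\newtheorem{result}{Result}
\allowdisplaybreaks[2]
\title{\bfseries The fifth-order law of foresight-induced irreversibility: networks, periodic costs, and two-agent quadratic games at every planning timescale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agents with reciprocal preferences can violate detailed balance when each optimizes its own future. For two agents with quadratic costs, Dey found that the asymmetry of the feedback Nash drift starts at order $\tau^5$ in the planning timescale $\tau$, along one equilibrium branch and as $\tau\to0$. We strengthen this law in two ways, keeping the assumption of equal noise and control costs. First, we consider any finite network with shared pair costs, either quadratic on the line or smooth on the circle. We prove that the short-foresight Nash drift is a gradient through order $\tau^4$, and we obtain the fifth-order force in closed form. For quadratic costs, unequal degrees produce a current even between otherwise identical agents. On the circle, the smooth equilibrium is unique for small $\tau$, and its entropy production is of exact order $\tau^{10}$ as soon as one interacting agent is anchored. For pair costs that are trigonometric polynomials, or nonnegative multiples of one even function, the same order holds for every network except unions of isolated agents and unanchored pairs, which are reversible. Second, we treat Dey's two-agent games at every $\tau$ and for all positive anchoring strengths. The linear feedback equilibrium is unique and stable. For reciprocal coordination with unequal anchoring, the asymmetry never vanishes, grows strictly in magnitude with $\tau$, and is bounded by its fifth-order term. For conformist--contrarian coupling, the normalized entropy production decreases strictly with $\tau$.
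\end{abstract}

\section{Introduction}\label{sec:intro}
A diffusion with isotropic noise obeys detailed balance only if its drift is a gradient. Nonreciprocal forces violate this condition and drive stationary currents \cite{loos,fruchart}, whose entropy production is well understood for a given drift \cite{godreche,dacosta}. When the drift is chosen by agents who plan ahead, its gradient structure becomes a property of a Nash equilibrium and has to be derived.

A common potential for the instantaneous incentives \cite{monderer} does not make a dynamic game a potential game \cite{guo}. It does govern the myopic limit, in which each agent descends its own running cost \cite{degond,bardi}. Stationary mean-field games with quadratic or entropic control costs obey detailed balance \cite{hiura}, the Kuramoto game \cite{carmona} being one example, but in such games no agent can influence another. For finitely many agents, linear--quadratic (LQ) games with a different graph cost have been solved semi-explicitly on vertex-transitive graphs \cite{lacker,hu}.

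The closest work is that of Dey \cite{dey}, whose model we generalize. There two agents share the cost $a(x_1-x_2)^2/2$, are anchored with strengths $b_1,b_2$, and pay $ru_i^2/2$ for their controls. The drift matrix $B$ has the asymmetry
\begin{equation}
 \Delt\equiv B_{12}-B_{21}=\frac{2a^2(b_1-b_2)}{r^3}\tau^5+O(\tau^7),
 \label{eq:dey}
\end{equation}
which Dey explains by the unequal persistence of the two agents' fluctuations. The derivation uses an identity specific to two agents and quadratic costs. The behavior at finite $\tau$ is obtained numerically on a selected branch, since LQ games may have several equilibria \cite{weeren}. For a conformist facing a contrarian with $b_1=b_2$, Ref.~\cite{dey} proves that the normalized entropy production is smaller at $\tau=\infty$ than at $\tau=0^+$, provided the symmetric branch has a finite stabilizing limit. Uniqueness, monotonicity in $\tau$, and nonlinear costs are left open.

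We ask: \emph{how much of the fifth-order law survives beyond two agents, quadratic costs, and short foresight?} Section~\ref{sec:network} shows that the cancellations behind Eq.~\eqref{eq:dey} occur on every finite network with shared pair costs, quadratic or periodic. It gives the fifth-order force and the entropy production for small $\tau$ (Results~\ref{res:quad} and~\ref{res:torus}). For periodic costs it also shows that the force is not a gradient whenever an interacting agent is anchored, and in several unanchored cases (Result~\ref{res:rigid}). Sections~\ref{sec:two} and~\ref{sec:cc} return to two agents with quadratic costs. For every $\tau$ and all positive anchoring strengths, they prove uniqueness of the linear feedback equilibrium, a nonasymptotic form of Eq.~\eqref{eq:dey}, and a monotonicity law for each coupling class (Results~\ref{res:unique}--\ref{res:cc}).

\section{Network model and feedback Nash equilibrium}\label{sec:model}
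\subsection{Dynamics, costs, and state spaces}
Agents $i=1,\dots,N$ control scalar states
\begin{equation}
 dx_i=u_i\,dt+\sqrt{2D}\,dW_i,
\end{equation}
where $D>0$ and the Wiener processes are independent. Agent $i$ observes the joint state $\bm x$ and minimizes $\E\int_0^\infty e^{-\rho t}[c_i(\bm x)+ru_i^2/2]\,dt$, with $r>0$ and $\tau\equiv1/\rho$. \emph{Reciprocal coordination} means that
\begin{equation}
 c_i(\bm x)=\psi_i(x_i)+\sum_{j\ne i}\phi_{ij}(x_i-x_j),\qquad \phi_{ji}(t)=\phi_{ij}(-t).
 \label{eq:cost}
\end{equation}
Thus $\psi_i$ is a private anchor, and both members of a pair pay the same interaction cost. We call a family of functions of the form~\eqref{eq:cost} \emph{pairwise}. It has the potential $U=\sum_i\psi_i+\sum_{i<j}\phi_{ij}$, in the sense that $\partial_ic_i=\partial_iU$. Two agents are \emph{neighbors} if $\phi_{ij}$ is not constant, and an agent is \emph{anchored} if $\psi_i$ is not constant. We use two settings.

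\emph{Quadratic costs.} Here $x_i\in\mathbb R$, $\phi_{ij}(t)=a_{ij}t^2/2$ with $a_{ij}=a_{ji}\ge0$, and $\psi_i(t)=b_it^2/2$ with $b_i>0$. We consider linear feedback rules. The case $N=2$ is the coordination game of Ref.~\cite{dey}. We put the preferred states at the origin because they do not enter the equations for the drift matrix.

\emph{Periodic costs.} Here $x_i\in\mathbb R/2\pi\mathbb Z$, and $\psi_i$, $\phi_{ij}$ are arbitrary smooth real periodic functions. We consider smooth feedback rules.

All rules are time independent and must be best responses from every initial state. In limits $\tau\to0$, the costs and $N,D,r$ are fixed.

\subsection{Hamilton--Jacobi--Bellman and Riccati equations}
By dynamic programming and verification \cite{fleming}, equilibria correspond to solutions $V=(V_1,\dots,V_N)$ of
\begin{equation}
 \rho V_i-D\nabla^2V_i=c_i-\frac1r\cH_i(V),\qquad
 \cH_i(V)\equiv\frac12(\partial_iV_i)^2+\sum_{j\ne i}\partial_jV_i\,\partial_jV_j,
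 \label{eq:hjb}
\end{equation}
through $u_i=-\partial_iV_i/r$. Here $\nabla^2$ is the Laplacian. The map $\cH$ is quadratic, and $\cH'(V)$ denotes its derivative.

For quadratic costs write $c_i=\bm x^TQ_i\bm x/2$ and $V_i=\bm x^TP_i\bm x/2+\text{const}$. The drift is $\bm u=-B\bm x$, where row $i$ of $B$ is row $i$ of $P_i/r$. The Laplacian affects only the constants, and the quadratic part of Eq.~\eqref{eq:hjb} is
\begin{equation}
 \Bigl(B+\frac\rho2I\Bigr)^TP_i+P_i\Bigl(B+\frac\rho2I\Bigr)=Q_i+\frac1rP_iE_iP_i,
 \label{eq:riccati}
\end{equation}
where $E_i$ projects on coordinate $i$. Linear equilibria with finite costs correspond to the solutions for which $B+\rho I/2$ is positive stable, meaning that its eigenvalues have positive real parts. This is the standard characterization for LQ games, with the discount absorbed into the shift by $\rho/2$ \cite{engwerda}. We call these solutions \emph{admissible}. A stationary state requires in addition that $B$ be positive stable.

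\section{Stationary current and irreversibility}\label{sec:ep}
Let $\Pst$ be the stationary density and $\bm v=\bm u-D\nabla\ln\Pst$ the current velocity. With states even under time reversal, the entropy-production rate is $\sigma=D^{-1}\int|\bm v|^2\Pst$. Stationarity gives $\nabla\cdot(\bm v\Pst)=0$, so $\bm v$ is orthogonal to gradients in $L^2(\Pst)$. This is the weighted Helmholtz decomposition of the drift \cite{dacosta}, and it yields
\begin{equation}
 \sigma=\frac1D\min_\Phi\int|\bm u-\nabla\Phi|^2\,\Pst\,d\bm x.
 \label{eq:var}
\end{equation}
For a linear drift the minimizer $D\ln\Pst$ is quadratic, so quadratic $\Phi$ suffice. In that case we follow Ref.~\cite{dey} and define the normalized entropy production $\ep=\sigma/\tr B$.

For $N=2$ and positive-stable $B$, with stationary covariance $\Sigma$, we use the following identities from Sec.~3 and Appendix~A of Ref.~\cite{dey}:
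\begin{equation}
 \ep=\Bigl(\frac{\Delt}{\tr B}\Bigr)^2,\qquad
 \Iflow_1=-\frac{D\,\Delt\,\Sigma_{12}}{\tr B\,\det\Sigma},\qquad
 \Sigma_{12}=-\frac{D(B_{11}B_{12}+B_{22}B_{21})}{\tr B\,\det B}.
 \label{eq:ou}
\end{equation}
Here $\Iflow_1$ is the information flow \cite{horowitz}, which is positive when agent 1 tracks agent 2.

\section{Reciprocal coordination on networks: the fifth-order law}\label{sec:network}
\subsection{Short-foresight expansion and the fifth-order force}\label{sec:force}
Without the Laplacian, iteration of Eq.~\eqref{eq:hjb} gives the formal series
\begin{equation}
 V=\tau c-\frac{\tau^3}{r}h+\frac{\tau^5}{r^2}g+\cdots,\qquad h\equiv\cH(c),\quad g\equiv\cH'(c)h.
 \label{eq:series}
\end{equation}
We first determine the forces generated by $h$ and $g$. The next two subsections justify the expansion and account for the noise.

Subscripts on $U$, and on the functions $Y$ and $Z$ below, denote partial derivatives. For $i\ne j$ put
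\begin{equation}
 p_{ij}=\phi_{ij}'(x_i-x_j),\qquad q_{ij}=\phi_{ij}''(x_i-x_j),\qquad y_{ij}=p_{ij}q_{ij},
\end{equation}
and let all three vanish for $i=j$. Then $p$ and $y$ are antisymmetric, $q$ is symmetric, and $\partial_jc_i=-p_{ij}$, $U_{ij}=-q_{ij}$ for $j\ne i$. For any family $V$, with $f_i=\partial_iV_i$,
\begin{equation}
 \partial_i\cH_i(V)=\sum_jf_j\,\partial_jf_i+\sum_{j\ne i}\partial_jV_i\,\partial_if_j.
 \label{eq:dH}
\end{equation}
At $V=c$ the first sum is $\partial_i|\nabla U|^2/2$ and the second is $\sum_jy_{ij}$. Therefore
\begin{equation}
 \partial_ih_i=\partial_iZ,\qquad Z\equiv\frac12|\nabla U|^2+Y,\qquad Y\equiv\frac12\sum_{i<j}p_{ij}^2.
 \label{eq:cubic}
\end{equation}
The cubic force is thus a gradient for \emph{every} pairwise family. At the next order, the calculation in Appendix~\ref{app:force} gives
\begin{equation}
 \partial_ig_i=\partial_i\Bigl[\nabla U\cdot\nabla(Z+Y)+\sum_{j<k}p_{jk}^2q_{jk}\Bigr]+\cF_i,
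 \label{eq:quintic}
\end{equation}
with the \emph{fifth-order force}
\begin{equation}
 \cF_i=2\sum_jy_{ij}\,\psi_j''(x_j)
 +\sum_{j,k\ne i}\bigl(2y_{ij}q_{jk}+q_{ij}y_{jk}-2p_{ij}q_{ik}q_{kj}\bigr).
 \label{eq:F}
\end{equation}
Every term involves a neighbor of $i$ that is held by something other than $i$. In the first sum it is held by its anchor, which is the persistence mechanism of Ref.~\cite{dey}. In the second it is held by a third agent.

\subsection{Quadratic costs: drift asymmetry and scaling laws}
Put $P_i=\tau\tilde P_i$. Equation~\eqref{eq:riccati} becomes $\tilde P=Q-(\tau^2/r)\mathcal Q(\tilde P)$ with a fixed quadratic map $\mathcal Q$. By the implicit function theorem it has a unique solution near $Q$, analytic in $\tau^2$ for small $\tau$. This is the \emph{short-foresight branch}. On it the quadratic part of $V$ is given by Eq.~\eqref{eq:series} with remainder $O(\tau^7)$. Moreover $B=(\tau/r)K+O(\tau^3)$, where the Hessian $K$ of $U$ has entries $K_{ii}=b_i+\sum_ja_{ij}$ and $K_{ij}=-a_{ij}$. Since $K$ is positive definite, $B$ is positive stable for small $\tau$.

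Let $w_i=\sum_ja_{ij}^2$. For $l\ne i$, Eq.~\eqref{eq:F} gives
\[
 \partial_l\cF_i=-2a_{il}^2K_{ll}+a_{il}w_l-\sum_ja_{ij}a_{jl}^2+a_{il}^3+2a_{il}\sum_ja_{ij}a_{jl}.
\]
The last two terms are symmetric in $i,l$. Hence $\Gamma_{il}\equiv\partial_l\cF_i-\partial_i\cF_l$ equals
\begin{equation}
 \Gamma_{il}=2a_{il}^2(K_{ii}-K_{ll})-a_{il}(w_i-w_l)+\sum_ja_{ij}a_{jl}(a_{ij}-a_{jl}).
 \label{eq:Gamma}
\end{equation}
Gradients contribute symmetric matrices to $B$, so the antisymmetric part of $B$ is $\mathcal A=\tau^5\Gamma/(2r^3)+O(\tau^7)$.

The Lyapunov equation $B\Sigma+\Sigma B^T=2DI$ gives $\Sigma=(Dr/\tau)[K^{-1}+O(\tau^2)]$. By Eq.~\eqref{eq:var}, $D\sigma$ is the minimum of $\tr[(\mathcal A-S)\Sigma(\mathcal A-S)^T]$ over symmetric $S$. In an orthonormal eigenbasis $\bm\xi_m$ of $K$, with eigenvalues $\lambda_m$, the leading-order problem separates into
\[
 \min_{S_{mn}}\Bigl[\frac{(\mathcal A_{mn}-S_{mn})^2}{\lambda_n}+\frac{(\mathcal A_{mn}+S_{mn})^2}{\lambda_m}\Bigr]
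 =\frac{4\mathcal A_{mn}^2}{\lambda_m+\lambda_n},\qquad m<n.
\]
We have proved the following.

\begin{result}\label{res:quad}
For quadratic costs on any finite network, the short-foresight branch satisfies, as $\tau\to0$,
\begin{equation}
 B-B^T=\frac{\tau^5}{r^3}\Gamma+O(\tau^7),\qquad
 \sigma=\frac{\tau^9}{r^5}\sum_{m<n}\frac{(\bm\xi_m^T\Gamma\bm\xi_n)^2}{\lambda_m+\lambda_n}+O(\tau^{11}).
 \label{eq:quadlaw}
\end{equation}
In particular, $\ep$ is of exact order $\tau^8$ if and only if $\Gamma\ne0$.
\end{result}

For $N=2$ we have $\Gamma_{12}=2a^2(b_1-b_2)$, and we recover Eqs.~(37)--(39) of Ref.~\cite{dey}. Networks add two effects. If all edges have weight $a$ and agent $i$ has $d_i$ neighbors, then $\Gamma$ vanishes off the edges, while on an edge
\begin{equation}
 \Gamma_{il}=a^2\,[\,2(b_i-b_l)+a(d_i-d_l)\,].
\end{equation}
Equally anchored agents on a connected graph therefore have a fifth-order asymmetry exactly when the graph is not regular. With unequal weights, the last term of Eq.~\eqref{eq:Gamma} can also make the responses of two non-neighbors nonreciprocal.

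\subsection{Periodic costs: noise corrections and entropy production}
For nonquadratic costs the Laplacian adds terms of orders $\tau^2$, $\tau^3$, $\tau^4$ and $\tau^5$ to Eq.~\eqref{eq:series}, any of which might spoil the law. We treat them together by expanding in powers of the cost. With $R=(\rho-D\nabla^2)^{-1}$, set
\begin{equation}
 V^{[1]}=Rc,\qquad V^{[2]}=-\frac1rR\,\cH(V^{[1]}),\qquad V^{[3]}=-\frac1rR\,\cH'(V^{[1]})V^{[2]}.
\end{equation}
Appendix~\ref{app:torus} proves that for small $\tau$ Eq.~\eqref{eq:hjb} has exactly one classical solution, that it is smooth, and that in every $C^k$ norm
\begin{equation}
 V=V^{[1]}+V^{[2]}+V^{[3]}+O(\tau^7),\qquad V^{[3]}=\frac{\tau^5}{r^2}g+O(\tau^6).
 \label{eq:remainder}
\end{equation}
The operator $R$ commutes with translations. It therefore maps functions of $x_i$ to functions of $x_i$, and functions of $x_i-x_j$ to functions of $x_i-x_j$. Hence $V^{[1]}$ is again pairwise, with potential $RU$. Equation~\eqref{eq:cubic}, applied to $V^{[1]}$ in place of $c$, shows that the field with components $\partial_i\cH_i(V^{[1]})$ is the gradient of a periodic function. Since $R$ commutes with derivatives, so is the field $\partial_iV_i^{[2]}$.

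The first two terms of Eq.~\eqref{eq:remainder} thus generate exact gradients, whatever the noise level, and Eq.~\eqref{eq:quintic} describes the third. Appendix~\ref{app:torus} also shows that $\Pst=(2\pi)^{-N}[1+O(\tau)]$ uniformly. Inserting these facts in Eq.~\eqref{eq:var} gives the nonlinear law.

\begin{result}\label{res:torus}
For periodic costs on any finite network and all sufficiently small $\tau$, there is exactly one smooth feedback Nash equilibrium. For a smooth periodic function $\Phi_\tau$,
\begin{equation}
 \bm u=-\nabla\Phi_\tau-\frac{\tau^5}{r^3}\bm\cF+O(\tau^6),\qquad
 \sigma=\frac{\Lambda}{Dr^6}\,\tau^{10}+O(\tau^{11}),
 \label{eq:toruslaw}
\end{equation}
where $\bm\cF$ is given by Eq.~\eqref{eq:F} and $\Lambda=\min_\Phi(2\pi)^{-N}\int|\bm\cF-\nabla\Phi|^2d\bm x$, the minimum being over periodic $\Phi$.
\end{result}

The exponent of $\sigma$ is one higher than in Eq.~\eqref{eq:quadlaw} because on the line the stationary variance grows like $1/\tau$.

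In Fourier space, $\Lambda$ is the total weight of the components of $\bm\cF$ transverse to the wave vector. Consider for example two Kuramoto agents, with $\phi_{12}(t)=a(1-\cos t)$ and $\psi_i=b_i[1-\cos(x_i-m_i)]$. Then $\cF_1=a^2b_2\sin[2(x_1-x_2)]\cos(x_2-m_2)$ consists of two waves, each with mean square $a^4b_2^2/8$. Their wave vectors are $\pm(2,-1)$ and $\pm(2,-3)$, with transverse fractions $1/5$ and $9/13$. The waves in $\cF_2$ are their mirror images and have different wave vectors. Hence
\begin{equation}
 \sigma=\frac{29\,a^4(b_1^2+b_2^2)}{260\,Dr^6}\,\tau^{10}+O(\tau^{11}).
 \label{eq:kuramoto}
\end{equation}
The factor $(b_1-b_2)^2$ of the quadratic game has become $b_1^2+b_2^2$, so even identical agents produce entropy.

\subsection{When the fifth-order force drives a current}
We now show that Eq.~\eqref{eq:kuramoto} reflects a general rule. Call a network \emph{elementary} if each connected component is a single agent or a pair of unanchored agents.

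\begin{result}\label{res:rigid}
For periodic costs, an elementary network has $\sigma=0$ for all sufficiently small $\tau$. In each of the following cases $\Lambda>0$:
\begin{itemize}
\item[(a)] some anchored agent has a neighbor;
\item[(b)] some agent has two neighbors that are not neighbors of each other;
\item[(c)] some agent has two neighbors, and all $\phi_{ij}$ are trigonometric polynomials;
\item[(d)] some agent has two neighbors, and $\phi_{ij}=a_{ij}\phi$ with $a_{ij}\ge0$ and one even function $\phi$.
\end{itemize}
Consequently, for pair costs of the types in (c) and (d), $\sigma$ is of exact order $\tau^{10}$ unless the network is elementary.
\end{result}

\emph{Elementary networks.} Consider the families $V$ in which, up to constants, an isolated agent has $V_i=v_i(x_i)$ and a pair has $V_i=V_j=v_{ij}(x_i-x_j)$. For a pair, $\cH_i=\cH_j=3(v_{ij}')^2/2$. The contraction of Appendix~\ref{app:torus} therefore preserves this closed class, and the equilibrium belongs to it. Its drift is $-\nabla(\sum v_i+\sum v_{ij})/r$, with one term per component, so $\sigma=0$.

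In the remaining cases we suppose that $\Lambda=0$, so that $\bm\cF=\nabla\Phi$ with $\Phi$ periodic, and derive a contradiction. Hats denote Fourier coefficients.

\emph{Case (a).} Let $i,j$ be neighbors, at least one of them anchored. Choose an integer $k\ne0$ and order the pair so that $\widehat{\psi_j''}(k)\ne0$ and $|\widehat{\psi_j''}(k)|\ge|\widehat{\psi_i''}(k)|$. The same relations hold for $-k$. Put $S=(\phi_{ij}')^2$. The anchor terms of this pair in $\cF_i$ and $\cF_j$ are
\[
 \partial_i\bigl[S(x_i-x_j)\psi_j''(x_j)\bigr]\qquad\text{and}\qquad\partial_j\bigl[S(x_i-x_j)\psi_i''(x_i)\bigr].
\]
Take the wave vector $\bm n$ with $n_i=m$, $n_j=k-m$ and all other entries zero, where $m\ne0,k$. The second sum in Eq.~\eqref{eq:F} is invariant under a common shift of all states, so it does not contain this mode. The other anchor terms in $\cF_i$ and $\cF_j$ are independent of $x_j$ and $x_i$, respectively, and do not contain it either. Computing $\widehat\Phi(\bm n)$ from each of the two components gives
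\[
 \widehat S(m)\,\widehat{\psi_j''}(k)=\widehat S(m-k)\,\widehat{\psi_i''}(k).
\]
Thus $|\widehat S(m)|\le|\widehat S(m-k)|$. Given $m\ne0$, take the sign of $k$ opposite to that of $m$ and iterate. Fourier coefficients tend to zero, so $\widehat S(m)=0$. Hence $S$ is constant. Since $\phi_{ij}'$ vanishes somewhere, $S=0$, although $i$ and $j$ are neighbors.

\emph{A sum rule for the other cases.} By (a), we may assume that no agent with a neighbor is anchored. Then $\bm\cF$ is invariant under common shifts. Along each closed curve $\bm x+t(1,\dots,1)$, the derivative $\sum_i\cF_i$ of $\Phi$ is constant, and so it must vanish. When Eq.~\eqref{eq:F} is summed over $i$, the last term cancels under $i\leftrightarrow j$ and the two preceding terms combine. We obtain
\begin{equation}
 0=-\sum_i\cF_i=\sum_{i,j,k\ \mathrm{distinct}}y_{ji}\,q_{jk}\qquad\text{for all }\bm x.
 \label{eq:sumrule}
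\end{equation}
Regard $p_{ji},q_{ji},y_{ji}$ as functions of the single variable $x_j-x_i$. All three are derivatives and have zero mean. For three agents labeled $1,2,3$ and nonzero integers with $n_1+n_2+n_3=0$, the Fourier coefficient of Eq.~\eqref{eq:sumrule} at $-(n_1,n_2,n_3,0,\dots,0)$ is
\begin{equation}
 \sum_{j=1}^3\bigl[\widehat y_{ji}(n_i)\,\widehat q_{jk}(n_k)+\widehat q_{ji}(n_i)\,\widehat y_{jk}(n_k)\bigr]=0,
 \qquad\{i,k\}=\{1,2,3\}\setminus\{j\}.
 \label{eq:triple}
\end{equation}

\emph{Case (b).} Let $2$ and $3$ be neighbors of $1$ but not of each other. Only $j=1$ contributes to Eq.~\eqref{eq:triple}. Fix $n_2=m$ with $\widehat q_{12}(m)\ne0$ and vary $n_3$. The function $q_{13}(t)[\widehat y_{12}(m)+\widehat q_{12}(m)p_{13}(t)]$ then has no Fourier mode other than $-m$, so its modulus is constant. It vanishes at an extremum of $p_{13}$, and hence everywhere. Its primitive $\widehat y_{12}(m)p_{13}+\widehat q_{12}(m)p_{13}^2/2$ is constant, so $p_{13}$ takes at most two values. By continuity and zero mean, $p_{13}=0$, a contradiction.

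\emph{Case (c).} In a component with at least three agents, choose an edge whose polynomial has the largest degree $d$. Label it $12$ so that agent $1$ has a further neighbor $3$, and let $d'\in[1,d]$ be the degree of $\phi_{13}$. Take $n_2=2d$, $n_3=d'$ and $n_1=-2d-d'$. All coefficients at $n_1$ vanish, as does $\widehat q_{12}(2d)$. Equation~\eqref{eq:triple} reduces to $\widehat y_{12}(2d)\,\widehat q_{13}(d')=0$. Both factors are nonzero, because $y_{12}=(p_{12}^2/2)'$ has degree exactly $2d$ and $q_{13}$ has degree exactly $d'$.

\emph{Case (d).} Let agent $1$ have two neighbors. Evaluate Eq.~\eqref{eq:sumrule} at $x_1=t$ with all other states zero. Since $\phi'$ is odd,
\[
 \phi'(t)\phi''(t)\Bigl[\phi''(t)\sum_{i\ne k}a_{1i}^2a_{1k}-\phi''(0)\sum_{j}\sum_{k\ne1}a_{1j}^2a_{jk}\Bigr]=0,
\]
where $a_{jj}=0$. The first sum is positive, so $\phi''$ equals one constant on the open set where $\phi'\phi''\ne0$. This set is nonempty, because $(\phi')^2$ is not constant, and it is not the whole circle. On one of its maximal intervals $\phi''$ is a nonzero constant. By continuity $\phi''\ne0$ at both endpoints, so $\phi'$ vanishes at both. This contradicts the strict monotonicity of $\phi'$ on the interval.

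Finally, a network that is not elementary satisfies (a) or contains an agent with two neighbors. This gives the last assertion of Result~\ref{res:rigid}.

\section{Two agents with quadratic costs: arbitrary foresight}\label{sec:two}
We now treat both games of Ref.~\cite{dey} without expanding in $\tau$. Their costs are
\begin{equation}
 c_1=\frac a2(x_1-x_2)^2+\frac{b_1}2x_1^2,\qquad c_2=\frac a2(x_2-\eps x_1)^2+\frac{b_2}2x_2^2,
 \label{eq:twocost}
\end{equation}
with $a,b_1,b_2>0$. Reciprocal coordination is $\eps=+1$, and conformist--contrarian coupling is $\eps=-1$. Measuring costs in units of $a$ and time in units of $\sqrt{r/a}$, we set $a=r=1$. Throughout, $\{i,j\}=\{1,2\}$. We allow $\rho=0$ in the algebraic equations in order to cover the long-foresight limit.

\subsection{Reduction to one scalar equation}
Write
\[
 P_1=\begin{pmatrix}A_1&-\kappa_1\\-\kappa_1&\gamma_1\end{pmatrix},\quad
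 P_2=\begin{pmatrix}\gamma_2&-\eps\kappa_2\\-\eps\kappa_2&A_2\end{pmatrix},\quad
 B=\begin{pmatrix}A_1&-\kappa_1\\-\eps\kappa_2&A_2\end{pmatrix},
\]
and define
\[
 \alpha_i=A_i+\frac\rho2,\qquad s=\alpha_1+\alpha_2,\qquad z=\kappa_1\kappa_2,\qquad \ell_i=1+b_i+\frac{\rho^2}4.
\]
The six entries of Eq.~\eqref{eq:riccati}, which form Eq.~(14) of Ref.~\cite{dey}, become
\begin{align}
 \alpha_i^2+2\eps z&=\ell_i,\label{eq:R1}\\
 s\kappa_i+\eps\gamma_i\kappa_j&=1,\label{eq:R2}\\
 2\alpha_j\gamma_i+\kappa_i^2&=1.\label{eq:R3}
\end{align}
Both $Q_i$ are positive definite. For an admissible solution, the Lyapunov form~\eqref{eq:riccati} then shows that both $P_i$ are positive definite. Together with Eq.~\eqref{eq:R3}, this gives
\begin{equation}
 A_i>0,\qquad \alpha_i\gamma_i\ge A_i\gamma_i>\kappa_i^2,\qquad \kappa_i^2<\frac{\alpha_i}{\alpha_i+2\alpha_j}.
 \label{eq:pos}
\end{equation}
Since $(\alpha_1+2\alpha_2)(\alpha_2+2\alpha_1)\ge9\alpha_1\alpha_2$, every admissible solution has $|z|<1/3$. Eliminating $\gamma_i$ gives
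\begin{equation}
 X_j\kappa_i+\eps\kappa_j=2\alpha_j,\qquad X_j\equiv2\alpha_js-\eps z.
 \label{eq:lin}
\end{equation}

Now let $z\in[-1/3,1/3]$ be a free variable, and define $\alpha_i>0$ by Eq.~\eqref{eq:R1}. Then
\begin{equation}
 \alpha_i^2>\frac13+\frac{\rho^2}4,\qquad X_i>1+\rho^2.
 \label{eq:lower}
\end{equation}
The linear system~\eqref{eq:lin} has the unique solution
\begin{equation}
 \kappa_i=\frac{2(\alpha_jX_i-\eps\alpha_i)}{X_1X_2-1}.
 \label{eq:kappa}
\end{equation}
It is positive, because $\alpha_jX_i-\eps\alpha_i=\alpha_i(2\alpha_j^2+\alpha_i\alpha_j-\eps)+\alpha_j(\alpha_i^2-\eps z)$. Let $\chi(z)>0$ be the product $\kappa_1\kappa_2$ computed in this way.

Every admissible solution is determined by a fixed point of $\chi$. Conversely, a fixed point solves Eqs.~\eqref{eq:R1}--\eqref{eq:R3}, with $\gamma_i$ defined by Eq.~\eqref{eq:R3}. The solution is admissible, since $B+\rho I/2$ has trace $s>0$ and determinant $\alpha_1\alpha_2-\eps z>0$. In particular, Eq.~\eqref{eq:pos} holds at every fixed point.

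\subsection{Existence, uniqueness, and stability}
\emph{Existence.} Since $\chi(0)>0$, it suffices to show that $\chi(1/3)<1/3$. For $\eps=+1$, choose $j$ with $\alpha_j\le\alpha_i$. Then $X_j\ge4\alpha_j^2-1/3>3\alpha_j^2$, and the arithmetic--geometric mean inequality in Eq.~\eqref{eq:lin} gives $\chi\le\alpha_j^2/X_j<1/3$. For $\eps=-1$, both $\alpha_i^2$ exceed $5/3$, so $s^2$ and $2\alpha_js$ exceed $20/3$. The larger $\kappa_i$ satisfies $(2\alpha_js-2/3)\kappa_i\le2\alpha_j$. Hence $\kappa_i<10/(9s)$ and $\chi<5/27$.

\emph{A variation formula.} Start at a fixed point. In Eq.~\eqref{eq:lin}, vary $z$ by $dz$ and, independently, both $\alpha_i^2$ by the same amount $d\zeta$. Both $X_i$ change by
\[
 dX=\frac{s^2}{\alpha_1\alpha_2}d\zeta-\eps\,dz,
\]
and $X_j\,d\kappa_i+\eps\,d\kappa_j=d\zeta/\alpha_j-\kappa_i\,dX$. Multiply this equation by $\alpha_i-\eps\kappa_i$ and sum over $i$. By Eq.~\eqref{eq:lin}, the coefficient of $d\kappa_i$ is $W/\kappa_i$, where $W=\sum_i\alpha_j(\alpha_i-\eps\kappa_i)$. Therefore
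\begin{equation}
 d(\kappa_1\kappa_2)=\Bigl\langle\frac z{\alpha_j}\Bigl(\frac{d\zeta}{\alpha_j}-\kappa_i\,dX\Bigr)\Bigr\rangle,
 \label{eq:avg}
\end{equation}
where $\langle\cdot\rangle$ averages over $i=1,2$ with weights $\alpha_j(\alpha_i-\eps\kappa_i)/W$. The weights are positive: Eq.~\eqref{eq:lower} gives $\alpha_i(\alpha_i+2\alpha_j)>1$, and so Eq.~\eqref{eq:pos} gives $\kappa_i<\alpha_i$.

\emph{Uniqueness.} The derivative of $\chi$ corresponds to $d\zeta=-2\eps\,dz$. Using Eq.~\eqref{eq:R2}, we find at a fixed point
\begin{equation}
 \chi'=\eps\Bigl\langle\frac{zM_i}{\alpha_j^2}\Bigr\rangle,\qquad
 M_i\equiv\kappa_i\Bigl(\alpha_j+\frac{2s^2}{\alpha_i}\Bigr)-2
 =\kappa_i\Bigl(3\alpha_j+\frac{2\alpha_j^2}{\alpha_i}\Bigr)-2\eps\gamma_i\kappa_j.
\end{equation}
For $\eps=-1$ we have $M_i>0$ and thus $\chi'<0$. For $\eps=+1$, Eq.~\eqref{eq:pos} gives $\gamma_i\kappa_j>z\kappa_i/\alpha_i$, and Eq.~\eqref{eq:R2} then gives $\kappa_i<\alpha_i/(\alpha_is+z)$. Consequently
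\[
 M_i<\frac{3\alpha_i\alpha_j+2\alpha_j^2-2z}{\alpha_is+z},
\]
where the numerator is positive by Eq.~\eqref{eq:lower}. The factorization
\[
 \alpha_j^2(\alpha_is+z)-z(3\alpha_i\alpha_j+2\alpha_j^2-2z)=(\alpha_i\alpha_j-z)(\alpha_i\alpha_j+\alpha_j^2-2z)>0
\]
shows that $zM_i<\alpha_j^2$. In both classes, therefore, $\chi'<1$ at every fixed point. A smooth function whose derivative is negative at each of its zeros has at most one zero on an interval. Applied to $\chi(z)-z$, this proves uniqueness. The implicit function theorem shows that the fixed point is smooth in $\rho^2\ge0$.

\emph{Stability.} We have $\tr B>0$ and $\det B=A_1A_2-\eps z$, which is positive for $\eps=-1$. For $\eps=+1$ let $\mu=\sqrt{A_1A_2}$. Equations~\eqref{eq:R2} and~\eqref{eq:pos} give $\kappa_i(s+z/A_i)<1$. Multiplying these two inequalities, and using Cauchy--Schwarz and $s\ge\rho+2\mu$, yields the first inequality in
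\[
 \sqrt z\,\Bigl(\rho+2\mu+\frac z\mu\Bigr)<1<\mu(\rho+\mu)+2z.
\]
The second follows from $A_i(\rho+A_i)+2z=1+b_i$ and $\mu\ge\min_iA_i$. With $\sqrt z=t\mu$, comparison of the outer terms gives $(t-1)[\mu\rho+(t^2-t+1)\mu^2]<0$. Hence $t<1$ and $\det B>0$.

\begin{result}\label{res:unique}
For either sign $\eps$ and all $a,b_1,b_2,r,\tau>0$, the game~\eqref{eq:twocost} has exactly one linear feedback Nash equilibrium with finite costs. Its drift matrix is positive stable, depends smoothly on $\tau$, and has a positive-stable limit as $\tau\to\infty$.
\end{result}

The branch followed in Ref.~\cite{dey} is therefore the only linear one, and it exists for all $\tau$.

\subsection{Reciprocal coordination: sign, size, and growth of the asymmetry}
We first choose a convenient derivative along the curve of equilibria, for either sign $\eps$. Write the right-hand side of Eq.~\eqref{eq:avg} as $\omega\,d\zeta+\theta\,dz$. Then $\theta=\eps\langle z\kappa_i/\alpha_j\rangle$ and $\chi'=\theta-2\eps\omega$. For $\eps=-1$ we have $\theta<0$. For $\eps=+1$ we have $0<\theta<1/2$, because $z<1/3$, $s\kappa_i<1$ and $s\alpha_j>2/3$. Along the curve, $(1-\theta)dz=\omega\,d\zeta$ and $d\zeta+2\eps\,dz=d(\rho^2)/4$, so
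\[
 (1-\chi')\,d\zeta=\tfrac14(1-\theta)\,d(\rho^2).
\]
Thus $d\zeta/d\tau<0$, and $\delta\equiv-2\alpha_1\alpha_2\,d/d\zeta$ is a positive multiple of $d/d\tau$. It satisfies
\begin{equation}
 \delta\alpha_i=-\alpha_j,\qquad\delta s=-s,\qquad\delta X_i=-2s^2-\eps\,\delta z.
 \label{eq:flow}
\end{equation}

Now take $\eps=+1$. Subtracting the two expressions~\eqref{eq:kappa} and using $s(\alpha_1-\alpha_2)=b_1-b_2$ gives the exact formula
\begin{equation}
 \Delt=\kappa_2-\kappa_1=\frac{2(b_1-b_2)(1-z)}{s\,(X_1X_2-1)},\qquad0<z<\frac13.
 \label{eq:exact}
\end{equation}

\emph{Size.} By Eq.~\eqref{eq:lower}, the denominator exceeds $\rho^5$. It is smaller than $4\alpha_1\alpha_2s^3$, and $\alpha_i<\sqrt{\ell_i}$. These facts give the two bounds in Eq.~\eqref{eq:bounds} below.

\emph{Direction.} The matrix $B$ has positive diagonal and negative off-diagonal entries. Equation~\eqref{eq:ou} gives $\Sigma_{12}>0$, so $\Iflow_1$ has the sign of $-\Delt$.

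\emph{Growth.} Equations~\eqref{eq:avg} and~\eqref{eq:flow} give
\[
 (1-\theta)\,\delta z=\Bigl\langle\frac{2z}{\alpha_j}(\kappa_is^2-\alpha_i)\Bigr\rangle.
\]
Each averaged term is below $2z$, since $s\kappa_i<1$, and above $-2\alpha_1\alpha_2$, since $z<\alpha_j^2$. As $1-\theta>1/2$ and $4\alpha_1\alpha_2\le s^2$, we get $-s^2<\delta z<4z$. Hence $\delta z/(1-z)<2$ and $-\delta X_i>s^2$. Also $(X_1+X_2)/(X_1X_2-1)>4/(X_1+X_2)>2/s^2$. For $b_1\ne b_2$ it follows that
\[
 \delta\ln|\Delt|=-\frac{\delta z}{1-z}+1-\frac{(X_1+X_2)\,\delta X_1}{X_1X_2-1}>-2+1+2>0.
\]

\begin{result}\label{res:coord}
Consider the equilibrium of Result~\ref{res:unique} with $\eps=+1$, in units $a=r=1$. For every $\tau>0$, $\Delt$ has the sign of $b_1-b_2$, $\Iflow_1$ has the sign of $b_2-b_1$, and
\begin{equation}
 \frac{|b_1-b_2|}{3\sqrt{\ell_1\ell_2}\,\bigl(\sqrt{\ell_1}+\sqrt{\ell_2}\bigr)^3}\le|\Delt|\le2|b_1-b_2|\,\tau^5,
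 \qquad\ell_i=1+b_i+\frac1{4\tau^2}.
 \label{eq:bounds}
\end{equation}
Detailed balance holds if and only if $b_1=b_2$. For $b_1\ne b_2$, $|\Delt|$ increases strictly with $\tau$ to a finite nonzero limit.
\end{result}

In the original units the upper bound is $2a^2|b_1-b_2|\tau^5/r^3$. The leading term of Eq.~\eqref{eq:dey} is thus a bound at every $\tau$, and its constant cannot be lowered. The weakly anchored agent tracks its partner at every planning timescale.

\section{Conformist--contrarian coupling: monotone suppression of normalized entropy production}\label{sec:cc}
For $\eps=-1$, Eq.~\eqref{eq:ou} gives $\sqrt{\ep}=(\kappa_1+\kappa_2)/T$, where $T=A_1+A_2=s-\rho$. We compare the growth rates of the numerator and denominator. Equations~\eqref{eq:R1}--\eqref{eq:R3} are symmetric in the two indices, so we may assume $\alpha\equiv\alpha_1\le\alpha_2$. They imply
\begin{equation}
 \alpha_i>1,\qquad\kappa_i<1,\qquad\gamma_i<\frac1{2\alpha_j},\qquad1<s\kappa_i<\frac32.
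 \label{eq:ccbounds}
\end{equation}

\emph{Growth of the cross responses.} Let $L_i=\delta\ln\kappa_i$. From Eq.~\eqref{eq:R3}, $\delta\gamma_i=(\alpha_i\gamma_i-\kappa_i^2L_i)/\alpha_j$. Differentiating Eq.~\eqref{eq:R2} then gives
\[
 \Bigl(1+\frac{z\kappa_i}{\alpha_j}\Bigr)L_i+\gamma_i\kappa_j(L_i-L_j)=1+\frac{s\gamma_i\kappa_j}{\alpha_j}.
\]
For the smaller $L_i$, the inequality $s\gamma_i>\kappa_i^2$ shows that $L_i>1$. For the larger, $L_i<1+s\gamma_i\kappa_j/\alpha_j$. With Eq.~\eqref{eq:ccbounds} we obtain, for both $i$,
\begin{equation}
 1<L_i<1+\frac3{4\alpha^2},\qquad\delta z=z(L_1+L_2)>\frac2{s^2}.
 \label{eq:L}
\end{equation}

\emph{Growth of the relaxation rate.} Differentiating Eq.~\eqref{eq:R1} gives $\rho\,\delta\rho=-4\alpha_1\alpha_2-4\delta z$. Since $4\alpha_1\alpha_2-\rho s=\rho T+4A_1A_2$,
\begin{equation}
 \delta\ln T=1+\frac{4A_1A_2+4\delta z}{\rho T}.
 \label{eq:T}
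\end{equation}

\emph{Comparison.} Put $t_i=\alpha A_i$. We have $t_2\ge t_1>1/2$, because $A_1(\rho+A_1)=1+b_1+2z>1$ and $\rho+A_1<2\alpha$. Equations~\eqref{eq:L} and~\eqref{eq:T}, together with $\rho<2\alpha$, give
\begin{align*}
 \alpha^2\rho T\,\delta\ln\sqrt{\ep}
 &<\frac32(t_1+t_2)-4t_1t_2-\frac{8\alpha^2}{s^2}\\
 &=\frac9{16}-4\Bigl(t_1-\frac38\Bigr)\Bigl(t_2-\frac38\Bigr)-\frac{8\alpha^2}{s^2}.
\end{align*}
If $t_2\ge3/2$, the product term exceeds $9/16$. If $t_2<3/2$, then $s/\alpha=2+(t_2-t_1)/\alpha^2<3$, so $8\alpha^2/s^2>8/9>9/16$. The right-hand side is negative in both cases.

\begin{result}\label{res:cc}
For the equilibrium of Result~\ref{res:unique} with $\eps=-1$ and any $a,b_1,b_2,r>0$, the normalized entropy production $\ep$ is strictly decreasing in $\tau$ on $(0,\infty)$ and has a positive limit as $\tau\to\infty$.
\end{result}

The decrease starts from the value $4a^2/(2a+b_1+b_2)^2$ computed in Ref.~\cite{dey}. The inequality between the two limits, Eq.~(56) there, therefore holds without equal anchoring and without assuming that the long-foresight limit exists.

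\section{Discussion and conclusions}\label{sec:discussion}
The exponent five comes from the sharing of pair costs. The force by which an agent steers its neighbors is, at cubic order, the gradient of half the sum of the squared pair forces. Noise preserves the pairwise form and so preserves this cancellation. The first possible obstruction is the force~\eqref{eq:F}, which involves a neighbor held by an anchor or by a third agent.

The role of heterogeneity depends on the costs. For two agents with quadratic costs, unequal anchoring is necessary and sufficient for a current at every planning timescale. On a network with equal quadratic edge weights, one extra neighbor acts at fifth order like an extra anchoring strength $a/2$. For periodic costs, no tuning of the anchors removes the fifth-order current once an interacting agent is anchored.

Some restrictions remain. The network results are asymptotic in $\tau$ at fixed $N$ and $D$. For quadratic costs with $N\ge3$ they concern the short-foresight branch, and we do not determine the onset order when $\Gamma=0$. For periodic costs, Result~\ref{res:rigid} leaves the positivity of $\Lambda$ undecided in one situation: no interacting agent is anchored, all components are complete graphs, one of them has at least three agents, and the pair costs are of neither type (c) nor type (d). The results for all $\tau$ concern two agents, and uniqueness there is among linear feedback rules. Equal noise intensities, control costs and discount rates are assumed throughout.

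\appendix
\section*{Appendices}
\section{Calculation of the fifth-order force}\label{app:force}
Linearize Eq.~\eqref{eq:dH} at $V=c$ in the direction $h$. Since $\partial_jc_j=U_j$ and $\partial_jh_j=Z_j$,
\begin{equation}
 \partial_ig_i=\partial_i(\nabla U\cdot\nabla Z)-\sum_{j\ne i}\bigl(p_{ij}Z_{ij}+q_{ij}\,\partial_jh_i\bigr).
 \label{eq:A1}
\end{equation}
Write $q_{ij}'=\partial_iq_{ij}$ and $y_{ij}'=\partial_iy_{ij}=q_{ij}^2+p_{ij}q_{ij}'$. We have $h_i=U_i^2/2-\sum_kp_{ik}U_k$ and $Y_i=\sum_jy_{ij}$. For $j\ne i$, differentiation gives
\begin{align*}
 Z_{ij}&=-q_{ij}(U_{ii}+U_{jj})+\sum_kq_{ik}q_{kj}-q_{ij}'(U_i-U_j)-y_{ij}',\\
 \partial_jh_i&=-q_{ij}(U_i-U_j)-p_{ij}U_{jj}+\sum_kp_{ik}q_{kj}.
\end{align*}
On substitution in Eq.~\eqref{eq:A1}, the two double sums coincide after exchanging $j$ and $k$. Thus
\[
 \partial_ig_i=\partial_i(\nabla U\cdot\nabla Z)+\sum_j\bigl[y_{ij}(U_{ii}+2U_{jj})+y_{ij}'(U_i-U_j)+p_{ij}y_{ij}'\bigr]-2\sum_{j,k}p_{ij}q_{ik}q_{kj}.
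\]
The identity
\[
 \partial_i(\nabla U\cdot\nabla Y)=\sum_jy_{ij}'(U_i-U_j)+U_{ii}Y_i-\sum_jq_{ij}Y_j
\]
turns this into
\[
 \partial_ig_i=\partial_i\bigl[\nabla U\cdot\nabla(Z+Y)\bigr]+\sum_j\bigl(2y_{ij}U_{jj}+q_{ij}Y_j+p_{ij}y_{ij}'\bigr)-2\sum_{j,k}p_{ij}q_{ik}q_{kj}.
\]
Finally insert $U_{jj}=\psi_j''+q_{ij}+\sum_{k\ne i}q_{jk}$ and $Y_j=-y_{ij}+\sum_{k\ne i}y_{jk}$. The terms involving only $\phi_{ij}$ add up to $q_{ij}y_{ij}+p_{ij}y_{ij}'=\partial_i(p_{ij}^2q_{ij})$, and $p_{ij}^2q_{ij}$ is symmetric in $i,j$. The remaining terms are those of Eq.~\eqref{eq:F}, which proves Eq.~\eqref{eq:quintic}.

\section{Existence, uniqueness, and remainders for periodic costs}\label{app:torus}
The argument is a small-data contraction of a familiar kind. Related results hold for quadratic backward stochastic equations \cite{tevzadze} and for mean-field games with large discount \cite{cirant}.

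Let $\|\cdot\|_k$ be the $C^k$ norm, let $\tau\le1$, and let $C$ denote constants independent of $\tau$. The heat semigroup is a contraction in $C^k$ and satisfies $\|\nabla e^{tD\nabla^2}f\|_0\le Ct^{-1/2}\|f\|_0$ for all $t>0$. Integration against $e^{-\mu t}$ gives
\begin{equation}
 \|\nabla(\mu-D\nabla^2)^{-1}f\|_0\le C\mu^{-1/2}\|f\|_0\qquad(\mu>0).
 \label{eq:grad}
\end{equation}
Using also $Rf=\tau f+\tau DR\nabla^2f$, we obtain
\begin{equation}
 \|Rf\|_k\le\tau\|f\|_k,\qquad\|Rf\|_{k+1}\le C\sqrt\tau\,\|f\|_k,\qquad\|Rf-\tau f\|_k\le C\tau^2\|f\|_{k+2}.
 \label{eq:R}
\end{equation}

\emph{Existence.} Equation~\eqref{eq:hjb} is the fixed-point equation $V=R[c-\cH(V)/r]$. Fix $k\ge1$. On the ball $\|V\|_{k+1}\le(\|c\|_{k+1}+1)\tau$, the map $R\cH$ has size $O(\tau^{5/2})$ and Lipschitz constant $O(\tau^{3/2})$ in $C^{k+1}$. For small $\tau$ the fixed-point map is therefore a contraction of this ball. Its fixed point is a classical solution, and it is smooth by elliptic regularity.

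\emph{Uniqueness.} Let $V$ be any $C^2$ solution, and put $G=\max_i\|\nabla V_i\|_0$. At an extremum of $V_i$ we have $\cH_i(V)=0$, so the maximum principle gives $\|V_i\|_0\le\tau\|c_i\|_0$. The equation then gives $\|D\nabla^2V_i\|_0\le C(1+G^2)$. Apply Eq.~\eqref{eq:grad} to $f=(\mu-D\nabla^2)V_i$ with $\mu=(1+G^2)/\tau$. The result is $G^2\le C\tau(1+G^2)$, with $C$ independent of the solution. Hence $G\le C\sqrt\tau$ for small $\tau$.

For two solutions $V$ and $\tilde V$, the fixed-point equation and Eq.~\eqref{eq:grad} now give $\|\nabla(V-\tilde V)\|_0\le C\tau\|\nabla(V-\tilde V)\|_0$. Their gradients agree for small $\tau$, and the fixed-point equation then gives $V=\tilde V$. In particular, the solutions constructed for different $k$ coincide, and $V=O(\tau)$ in every $C^k$ norm.

\emph{Remainders.} The following estimates hold in every $C^k$ norm. The first bound in Eq.~\eqref{eq:R} gives $V-V^{[1]}=-R\cH(V)/r=O(\tau^3)$. Since $\cH$ is quadratic,
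\[
 V-V^{[1]}-V^{[2]}=-\frac1rR\Bigl[\cH'(V^{[1]})(V-V^{[1]})+\cH(V-V^{[1]})\Bigr]=O(\tau^5).
\]
Inserting $V-V^{[1]}=V^{[2]}+O(\tau^5)$ in the brackets gives the first part of Eq.~\eqref{eq:remainder}. The last bound in Eq.~\eqref{eq:R} gives successively $V^{[1]}=\tau c+O(\tau^2)$, $V^{[2]}=-\tau^3h/r+O(\tau^4)$, and the second part of Eq.~\eqref{eq:remainder}.

\emph{Stationary density.} A nondegenerate diffusion with smooth drift on the torus has a unique stationary density, which is smooth and positive. It solves $D\nabla^2\Pst=\nabla\cdot(\bm u\Pst)$. The Green function of the Laplacian on the torus has an integrable gradient, so
\[
 \|\Pst-(2\pi)^{-N}\|_0\le C\|\bm u\|_0\|\Pst\|_0.
\]
Since $\bm u=O(\tau)$, it follows that $\Pst=(2\pi)^{-N}[1+O(\tau)]$ uniformly.

\begin{thebibliography}{99}
\bibitem{loos} S.~A.~M. Loos and S.~H.~L. Klapp, Irreversibility, heat and information flows induced by non-reciprocal interactions, New J. Phys. \textbf{22}, 123051 (2020).
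\bibitem{fruchart} M. Fruchart, R. Hanai, P.~B. Littlewood, and V. Vitelli, Non-reciprocal phase transitions, Nature \textbf{592}, 363 (2021).
\bibitem{godreche} C. Godr\`eche and J.-M. Luck, Characterising the nonequilibrium stationary states of Ornstein--Uhlenbeck processes, J. Phys. A \textbf{52}, 035002 (2019).
\bibitem{dacosta} L. Da Costa and G.~A. Pavliotis, The entropy production of stationary diffusions, arXiv:2212.05125.
\bibitem{monderer} D. Monderer and L.~S. Shapley, Potential games, Games Econ. Behav. \textbf{14}, 124 (1996).
\bibitem{guo} X. Guo and Y. Zhang, Towards an analytical framework for dynamic potential games, arXiv:2310.02259.
\bibitem{degond} P. Degond, M. Herty, and J.-G. Liu, Meanfield games and model predictive control, arXiv:1412.7517.
\bibitem{bardi} M. Bardi and P. Cardaliaguet, Convergence of some mean field games systems to aggregation and flocking models, arXiv:2004.04403.
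\bibitem{hiura} K. Hiura, H. Koike, and K. Kanazawa, Detailed balance and phase transition in Nash equilibria of mean-field Ising game, arXiv:2610.36518.
\bibitem{carmona} R. Carmona, Q. Cormier, and H.~M. Soner, Synchronization in a Kuramoto mean field game, arXiv:2210.12912.
\bibitem{lacker} D. Lacker and A. Soret, A case study on stochastic games on large graphs in mean field and sparse regimes, arXiv:2005.14102.
\bibitem{hu} R. Hu, J. Long, and H. Zhou, Finite-agent stochastic differential games on large graphs: I. The linear-quadratic case, arXiv:2406.09523.
\bibitem{dey} A. Dey, Foresight-dependent entropy production in stochastic two-agent dynamics, arXiv:2610.30189.
\bibitem{weeren} A.~J.~T.~M. Weeren, J.~M. Schumacher, and J.~C. Engwerda, Asymptotic analysis of linear feedback Nash equilibria in nonzero-sum linear-quadratic differential games, J. Optim. Theory Appl. \textbf{101}, 693 (1999).
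\bibitem{fleming} W.~H. Fleming and H.~M. Soner, \emph{Controlled Markov Processes and Viscosity Solutions}, 2nd ed. (Springer, 2006).
\bibitem{engwerda} J.~C. Engwerda, \emph{LQ Dynamic Optimization and Differential Games} (Wiley, 2005).
\bibitem{horowitz} J.~M. Horowitz and M. Esposito, Thermodynamics with continuous information flow, Phys. Rev. X \textbf{4}, 031015 (2014).
\bibitem{tevzadze} R. Tevzadze, Solvability of backward stochastic differential equations with quadratic growth, Stochastic Process. Appl. \textbf{118}, 503 (2008).
\bibitem{cirant} M. Cirant and E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.
\end{thebibliography}

\end{document}
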